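# Convex Sieves and the Cost of Concavity in Maximum Likelihood Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many familiar sieves and roughness penalties are convex, whereas the general optimality theory of density estimation relies on selection among discrete alternatives. We determine what convexity costs. Take densities $f_1,\dots,f_m$ with values in $[1,B]$ relative to a finite measure, and prior weights $\pi_j$. The densities can be multiplied by nonrandom constants, depending on the sample size $n$, so that maximum likelihood over their convex hull has, after normalization, squared Hellinger risk at most
$$C\min_j\{h^2(P,f_j)+B\ln(1/\pi_j)/n\}$$
under every distribution $P$. The bound involves neither $m$ nor any incoherence condition. For known $B$ it yields a convex sieve that adapts without data-driven smoothing. In the worst case, no nonrandom convex penalty on the mixing weights improves the factor $B$.

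If $p$th powers are mixed instead, $0<p\le1$, and the likelihood is taken in its Poisson form, the factor becomes $B^{\max(p,1-2p)}$ to within a multiple of $\ln B$. No smooth monotone change of variable that keeps this likelihood concave reduces it below the order $B^{1/3}(\ln B)^{-2/3}$. Finally, for each large $n$ there is a convex model with minimax risk $O(\ln n/n)$ on which every nonrandom convex sieve inside the model has maximal risk above an absolute positive constant.

*Key words and phrases.* Method of sieves, penalized likelihood, density estimation, convexity, adaptation.

## 1. Introduction

A likelihood that is too flexible has to be restricted, and convex restrictions are the easiest to work with. Let $x_1,\dots,x_n$ be independent observations with an unknown density. In the method of sieves (Grenander, 1981; Geman and Hwang, 1982) one maximizes

$$\sum_{i=1}^n\ln f(x_i)\tag{1.1}$$

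over a set $S_m$ of candidates. Histograms on a fixed partition form a convex set, as do mixtures of a fixed kernel. The classical roughness penalties are convex too, in $f$ (de Montricher, Tapia and Thompson, 1975), in $\sqrt f$ (Good and Gaskins, 1971), or in $\ln f$ (Silverman, 1982).

Geman and Hwang proved consistency for slowly growing sieves. They observed that finite sieves are available in any separable space but are awkward to use. They left open the efficiency of the method, the design of robust sieves and, above all, the choice of the sieve size. We study these questions for convex sieves and penalties.

A finite problem contains the difficulty. Suppose that the true density is one of $f_1,\dots,f_m$. Picking the most likely one gives squared Hellinger risk of order at most $\ln m/n$. A convex set containing the $f_j$, however, contains all their mixtures, and among these the likelihood has much more room to fit noise. The usual guarantee for the convex hull is only $(\ln m/n)^{1/2}$.

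Our first result is that this loss can be removed when the densities take values in $[1,B]$. It suffices to maximize (1.1) over

$$S_m=\operatorname{conv}\{a_1f_1,\dots,a_mf_m\}\tag{1.2}$$

for suitable nonrandom discounts $a_j\in(0,1]$, and then to normalize. The risk is of order at most $B\ln m/n$. With prior weights, $\ln m$ becomes $\ln(1/\pi_j)$, so the list of densities may be arbitrarily long. The bound is stable under arbitrary Hellinger perturbations of the true law. Applied to nets, it gives one sieve that attains the entropy rate on each of countably many classes.

Our second result is that the factor $B$, which selection does not pay, is unavoidable. Its size depends on the coordinates in which convexity is imposed. The worst-case risk of the best nonrandom convex penalty, divided by $\ln m/n$, has the following bounds, up to constants, for large $m$ and $n$.

| Convexity in | Lower bound | Upper bound |
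|---|---|---|
| $f$ | $B$ | $B$ |
| $f^{1/2}$ | $B^{1/2}/\ln B$ | $B^{1/2}$ |
| $f^{1/3}$ | $B^{1/3}$ | $B^{1/3}$ |
| $\ln f$ | $B$ | $B$ |

In the last three rows the constraint of unit mass is replaced by a term in the likelihood, as in (2.2) below. We treat every smooth monotone change of variable that makes this likelihood concave, and the exponent $1/3$ is the smallest possible. When $B$ grows with $n$, convex sieves can fail completely on a convex model that is almost parametric.

Section 2 gives the notation and Section 3 the general bounds. Section 4 treats the sieve (1.2). Sections 5 and 6 contain the two examples behind the lower bound.

Several lines of work are close to ours. Rates for sieve estimators under bracketing conditions are due to Birgé and Massart (1993) and Wong and Shen (1995). The former paper also shows that minimum contrast estimators can be suboptimal on large classes. Bounds in terms of $\ln(1/\pi_j)/n$ are obtained by penalized selection in Barron and Cover (1991), and in robust form by Birgé (2006) and Baraud and Birgé (2018). Q-aggregation (Lecué and Rigollet, 2014) achieves such bounds by a convex program, but it modifies the empirical criterion. For ordinary maximum likelihood over mixtures of densities with bounded ratios, Dalalyan and Sebbar (2018) obtain the rate $(\ln m/n)^{1/2}$, and faster rates under a compatibility condition. Chatterjee (2014) showed that maximum likelihood on a convex Gaussian model need not be minimax. Neykov (2022) and Shrotriya and Neykov (2022) construct minimax estimators for convex Gaussian and density models by successive searches over packing sets.

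Our proof borrows four ideas. Chandrasekaran, Recht, Parrilo and Willsky (2012) control recovery at a vertex of a symmetric polytope by the measure of its normal cone. Cells of prescribed measure can be produced by additive weights, as in Aurenhammer, Hoffmann and Aronov (1998). Our coupling follows the sequential method of Marton (1996). The use of convexity to replace a log likelihood ratio by a bounded function appears in van de Geer (1996) and Baraud and Birgé (2018).

## 2. Definitions and notation

The sample space $X$ is standard Borel and carries a finite measure $\mu$. The observations are iid with an arbitrary law $P$, and $P_n$ is their empirical measure. The letters $c,C$ denote positive absolute constants whose values may change.

(a) For finite measures, $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We identify a nonnegative function $f$ with the measure $f\,d\mu$.

(b) Fix $B\ge2$. A *dictionary* is a list $f_1,\dots,f_m$ of probability densities with $1\le f_j\le B$ everywhere. Densities lying between positive constants $a$ and $aB$ are brought to this form by rescaling $\mu$. A *prior* is a vector of weights $\pi_j>0$ with sum one. Expectation under $f_j$ is written $E_j$.

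(c) A *link* is a continuously differentiable increasing function $F$ from $[0,1]$ onto $[1,B]$ that is convex and log-concave. These two conditions say exactly that $N\ln F-\lambda F$ is concave for all $N,\lambda\ge0$. Put
$$\sigma=F'/F,\qquad v=F\sigma^2 .$$
Then $\sigma$ is positive and nonincreasing, $F\sigma$ is nondecreasing, and $(\sqrt F)'=\sqrt v/2$.

(d) For $\ell=0,\dots,\lfloor\log_2B\rfloor$, let $\sigma_\ell$ and $v_\ell=2^\ell\sigma_\ell^2$ be the values of $\sigma$ and $v$ at $F^{-1}(2^\ell)$. Define
$$J=\sigma(0),\qquad V=\frac{\max v}{\min v},\qquad W=\frac{\sum_\ell v_\ell}{\min v},\qquad K=\max\{1,\max_y y\sigma(y)\}.$$
Convexity and log-concavity give

$$\ln B\le J\le B-1,\qquad \sigma(1)\ge\tfrac12,\qquad V\le B,\qquad K\le\max(1,\ln B).\tag{2.1}$$

Also $W\le V(1+\log_2B)$.

(e) Let $\Delta$ be the simplex in $R^m$, with vertices $e_j$. Put $g_j=F^{-1}(f_j)$, $g_w=\sum_jw_jg_j$ and $f_w=F(g_w)$. The *Poisson form* of the log likelihood is

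$$L_n(w)=P_n\ln f_w-\int f_w\,d\mu.\tag{2.2}$$

It is concave in $w$. The integral takes the place of the constraint of unit mass, as in Silverman (1982). For the linear link, $f_w=\sum_jw_jf_j$, and maximizing (2.2) is the same as maximizing (1.1).

(f) A *convex rule* is an estimator $\hat f=f_{\hat w}$, where $\hat w$ is a measurable maximizer of $L_n-\Phi$. Here $\Phi:\Delta\to(-\infty,\infty]$ is finite somewhere and has closed convex sublevel sets. It may depend on anything except the data. This covers lower semicontinuous convex penalties and, when $\Phi$ takes only the values $0$ and $\infty$, closed convex sieves.

## 3. General results

The upper bound needs only a linear penalty.

**THEOREM 1.** *For every link, dictionary, prior and $n$, there are nonrandom numbers $\rho_1,\dots,\rho_m\ge0$ with the following property. If $\hat w$ maximizes $L_n(w)-\rho\cdot w$ over $\Delta$, then for every $P$,*

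$$E\,h^2(P,f_{\hat w})\le C\min_j\Big\{K\,h^2(P,f_j)+(J+W)\frac{\ln(1/\pi_j)}n\Big\}.$$

**THEOREM 2.** *There is an absolute constant $m_0$ such that, for every link, every $m\ge m_0B^3$ and all sufficiently large $n$, some dictionary of size $m$ on a finite sample space has the following property. Every convex rule satisfies*

$$\max_jE_j\,h^2(f_j,\hat f)\ge c\Big(V+\frac J{\ln B}\Big)\frac{\ln m}n .$$

REMARK 1. Take the uniform prior and let $P$ belong to the dictionary. The two bounds then agree to within a factor $C\ln B$, for every link.

REMARK 2. Mixing $p$th powers, $0<p\le1$, corresponds to $F(y)=\{1+(B^p-1)y\}^{1/p}$. For this link
$$J=(B^p-1)/p,\qquad v=J^2F^{1-2p},\qquad V=B^{|1-2p|},\qquad K\le1/p.$$
The quantity $W$ has the order of $V$ if $p\ne1/2$, and of $\ln B$ if $p=1/2$. Hence $J+W$ has order $B^{\max(p,1-2p)}$, with constants depending on $p$.

Mixing logarithms corresponds to $F(y)=B^y$, for which $J=\ln B$, $V=B$ and $W\le2B$. The theorems therefore match for logarithms, for $p\le1/3$ and for $p=1$. For $1/3<p<1$ we have not closed the gap of $\ln B$.

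REMARK 3. Every link has $v(0)=J^2$ and, by (2.1), $v(1)\ge B/4$. Thus $J^2V\ge B/4$, and
$$V+J/\ln B\ge(B/4)^{1/3}(\ln B)^{-2/3}.$$
No link improves on the cube root by more than a logarithmic factor.

REMARK 4. The constant $V$ measures how much the Fisher information varies along the link. The constant $J$ measures the influence of a single observation where the density is small. The square root makes $V=1$ but leaves $J$ large, and the cube root balances the two.

Theorem 2 is proved in Sections 5 and 6. For Theorem 1 we build a single artificial noise that dominates the sampling noise near every $f_j$, and calibrate the penalty against it. We need two lemmas.

**LEMMA 1.** *Let $\xi$ be an integrable random vector in $R^m$. There is a vector $\rho$ with $\min_l\rho_l=0$ such that, for each $j$,*
$$\Pr\{\xi_j-\rho_j=\max_l(\xi_l-\rho_l)\}\ge\pi_j .$$

PROOF. The function $G(\rho)=E\max_l(\xi_l-\rho_l)+\pi\cdot\rho$ is continuous and is unchanged when a constant is added to all coordinates. On the set $\{\min_l\rho_l=0\}$ it is at least $\min_lE\xi_l+\pi\cdot\rho$, so it attains its global minimum there. At a minimizer, the one-sided derivative in the direction $-e_j$ is nonnegative. By dominated convergence, this derivative is the displayed probability minus $\pi_j$. □

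**LEMMA 2.** *Let $Z_1,\dots,Z_N$ be iid with law $Q$. Let $\{t_w\}$ be a countable family of functions with $Qt_w=0$ and $|t_w|\le\beta$, and let $b_w$ be real numbers. Suppose that the event*
$$A=\Big\{\sum_it_w(Z_i)\le b_w\ \text{for all }w\Big\}$$
*has probability at least $e^{-k}$. Then*
$$E\sup_w\Big\{\frac12\sum_it_w(Z_i)-b_w-\frac{2N}\beta Qt_w^2\Big\}\le13\beta k .$$

PROOF. By monotone convergence we may take the family to be finite. We couple $Z$ with a vector $Z'$ having law $Q^N(\cdot\mid A)$.

Let $\vartheta_i$ be the $Q$-density of the $i$th coordinate under this law, given that the earlier coordinates are $Z'_1,\dots,Z'_{i-1}$. Put $D_i=Q(\vartheta_i\ln\vartheta_i)$ and $G_i=\{\vartheta_i\ge1/2\}$. The function $x\ln x-x+1$ is nonnegative and exceeds $1/7$ on $[0,1/2]$. Hence $Q(G_i^c)\le7D_i$.

Given $Z$ and the earlier coordinates of $Z'$, set $Z_i'=Z_i$ with probability $\frac121_{G_i}(Z_i)$. Otherwise draw $Z_i'$ afresh from
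$$R_i=\frac{(\vartheta_i-\frac121_{G_i})\,Q}{1-\frac12Q(G_i)}.$$
Since $Z_i$ is independent of $Z'_1,\dots,Z'_{i-1}$, the conditional density of $Z_i'$ given these variables is $\vartheta_i$. Thus $Z'$ has the required law. The chain rule for relative entropy gives $\sum_iED_i\le k$.

Let $(t,b)$ be the pair attaining the supremum. It is a function of $Z$, so
$$E\{t(Z_i')\mid Z,Z'_1,\dots,Z'_{i-1}\}\ge\tfrac12t(Z_i)-\tfrac\beta21_{G_i^c}(Z_i)-|R_it|.$$
Because $Qt=0$, we have $|R_it|\le2|Q(t\vartheta_i)|+\beta Q(G_i^c)$. The entropy inequality, together with $e^x\le1+x+x^2$ for $|x|\le1$, gives
$$\pm Q(t\vartheta_i)\le\beta\{D_i+\ln Qe^{\pm t/\beta}\}\le\beta D_i+Qt^2/\beta .$$
Now sum over $i$ and take expectations. Since $\sum_it(Z_i')\le b$ almost surely, the lemma follows with the constant $7/2+7+2<13$. □

PROOF OF THEOREM 1. *The penalty.* Let $T=\mu(X)\sum_\ell2^\ell$. Since $\mu(X)\ge1/B$, we have $T\ge1/2$, and so $r=\lceil8T\rceil\le10T$. Let $Q$ be the probability law on triples $(z,\ell,\varepsilon)$, with $z\in X$ and $\varepsilon=\pm1$, given by
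$$Q(dz,\ell,\varepsilon)=2^\ell\mu(dz)/(2T).$$
Draw $N=nr$ independent triples, and for bounded $g$ put
$$\xi(g)=\frac{64}n\sum_{i=1}^N\varepsilon_i\sigma_{\ell_i}g(z_i).$$
We take for $\rho$ the vector that Lemma 1 assigns to $(\xi(g_1),\dots,\xi(g_m))$. It depends only on the law of this vector.

Fix $j$ and write
$$k=\ln(1/\pi_j),\qquad h_0=h(P,f_j),\qquad h_w=h(f_w,f_j),\qquad b_w=\rho\cdot w-\rho_j .$$
Let $t_w$ be the function summed in $\xi(g_w-g_j)$. Then $Qt_w=0$ and $|t_w|\le64J/n$. Since $h_w^2\ge\frac14(\min v)\int(g_w-g_j)^2d\mu$,
$$NQt_w^2=\frac{64^2r}{nT}\sum_\ell v_\ell\int(g_w-g_j)^2d\mu\le\frac{CW}nh_w^2 .$$
We may therefore fix $\beta=C(J+W)/n$ so that

$$|t_w|\le\beta,\qquad NQt_w^2\le\beta h_w^2/64 .\tag{3.1}$$

By Lemma 1 and linearity, with probability at least $\pi_j$ we have $\xi(g_w-g_j)\le b_w$ for all $w$. Apply Lemma 2 to a countable dense subset of $\Delta$. By continuity in $w$,

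$$E\sup_w\{\tfrac12\xi(g_w-g_j)-b_w-h_w^2/32\}\le13\beta k .\tag{3.2}$$

*Reduction to an empirical process.* Let $\psi_w$ be $\ln(f_w/f_j)$ truncated to the interval $[-2,K]$. For $1\le s\le8$ define
$$\Lambda(w)=P_n\psi_w-\int(f_w-f_j)\,d\mu,\qquad Y_s=\sup_w\{\Lambda(w)+\tfrac14h_w^2-sb_w\}.$$
Taking $w=e_j$ shows that $Y_s\ge0$. Only $s=1$ is needed here; the other values are for Section 4.

Suppose that $\hat w$ maximizes $L_n(w)-s\rho\cdot w$, and write $\hat g=g_{\hat w}$. The derivative toward $e_j$ is nonpositive, so
$$sb_{\hat w}\le P_n\{\sigma(\hat g)(\hat g-g_j)\}-\int F'(\hat g)(\hat g-g_j)\,d\mu .$$
The first integrand is at most $K$, and by log-concavity it is at most $\ln(f_{\hat w}/f_j)$. By convexity the second is at least $f_{\hat w}-f_j$. Hence $\Lambda(\hat w)\ge sb_{\hat w}$, and

$$h_{\hat w}^2\le4Y_s.\tag{3.3}$$

In view of the triangle inequality, it remains to prove

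$$EY_s\le C(Kh_0^2+\beta k),\qquad1\le s\le8 .\tag{3.4}$$

Let $\alpha_0$ be the density of the absolutely continuous part of $P$, and put $q=\min(\alpha_0,4f_j)$. The inequalities $3(x^2-4)\le4(x-1)^2$ and $\sqrt q+\sqrt{f_j}\le3\sqrt{f_j}$ give
$$1-\int q\,d\mu\le\tfrac43h_0^2,\qquad\int\frac{(q-f_j)^2}{f_j}\,d\mu\le9h_0^2 .$$
Attach marks $\chi_i\in\{0,1\}$ to the observations so that the pairs $(x_i,\chi_i)$ are iid and $\Pr(x_i\in dx,\chi_i=1)=q\,d\mu$. Put
$$\nu(w)=\frac1n\sum_i\chi_i\psi_w(x_i)-\int q\psi_w\,d\mu .$$

With $u=\sqrt{f_w/f_j}$, we have $\psi_w\le2(u-1)$ and $|\psi_w|\le4|u-1|$. Consequently
$$\int f_j\psi_w\,d\mu-\int(f_w-f_j)\,d\mu\le-h_w^2,$$
$$\int(q-f_j)\psi_w\,d\mu\le12h_0h_w\le72h_0^2+\tfrac12h_w^2 .$$
Each observation with $\chi_i=0$ contributes at most $K/n$ to $P_n\psi_w$. It follows that

$$EY_s\le(\tfrac43K+72)h_0^2+E\sup_w\{\nu(w)+a(w)\},\tag{3.5}$$

where $a(w)=-sb_w-h_w^2/4$.

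*Comparison with the artificial noise.* Symmetrize with independent random signs $\varepsilon_i$, assigning half of $a$ to the sample and half to its independent copy. This gives
$$E\sup_w\{\nu(w)+a(w)\}\le E\sup_w\Big\{\frac2n\sum_i\varepsilon_i\chi_i\psi_w(x_i)+a(w)\Big\}.$$

Let $\ell(x)=\lfloor\log_2f_j(x)\rfloor$. If $F(y)\ge e^{-2}2^\ell$, the monotonicity of $\sigma$ and $F\sigma$ gives $\sigma(y)\le e^2\sigma_\ell$. Thus $\psi_w(x)$ is a Lipschitz function of $g_w(x)$, with constant at most $8\sigma_{\ell(x)}\le8s\sigma_{\ell(x)}$.

We now use the contraction principle with an offset (Meir and Zhang, 2003). For one sign and bounded functions $a,\phi$,
$$E\sup_w\{a(w)+\varepsilon\phi(w)\}=\tfrac12\sup_{w,w'}\{a(w)+a(w')+|\phi(w)-\phi(w')|\}.$$
The left side therefore cannot decrease when $\phi$ is replaced by a function with larger absolute increments. Applying this to one sign at a time, we obtain the upper bound

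$$E\sup_w\Big\{\frac{16s}n\sum_i\varepsilon_i\chi_i\sigma_{\ell(x_i)}(g_w-g_j)(x_i)+a(w)\Big\}.\tag{3.6}$$

Let $\tilde Q$ be the subprobability law of $(x_i,\ell(x_i),\varepsilon_i)$ on $\{\chi_i=1\}$. Since $q(x)\le8\cdot2^{\ell(x)}$, we have $d\tilde Q/dQ\le8T\le r$.

Divide the $N$ artificial triples into $n$ blocks of length $r$. Flag each triple independently with probability $r^{-1}d\tilde Q/dQ$, which does not depend on its sign. The first flagged triple of a block has subprobability law $\eta\tilde Q$, where
$$\eta=\frac1r\sum_{i=0}^{r-1}\Big(1-\frac1r\int q\,d\mu\Big)^i\in[\tfrac12,1].$$
Retain this triple with probability $1/(2\eta)$. The retained triples are then distributed like the triples with $\chi_i=1$ that survive independent tosses of a fair coin.

Apply Jensen's inequality first to the signs of the triples not retained, and then to the coin tosses. This shows that (3.6) is at most
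$$E\sup_w\{\tfrac s2\xi(g_w-g_j)+a(w)\}.$$
Since $s/32\le1/4$, (3.2) bounds the last expression by $13s\beta k$. Together with (3.5), this proves (3.4). □

## 4. A sieve of discounted mixtures

For the linear link, the penalty can be built into the sieve. The estimator then solves the ordinary likelihood problem for mixing proportions.

**THEOREM 3.** *For every dictionary, prior and $n$, there are nonrandom $a_1,\dots,a_m\in(0,1]$ with the following property. Let $\hat\alpha$ maximize (1.1) over the set (1.2), and put $\hat f=\hat\alpha/\int\hat\alpha\,d\mu$. Then for every $P$,*
$$E\,h^2(P,\hat f)\le C\min_j\Big\{h^2(P,f_j)+\frac{B\ln(1/\pi_j)}n\Big\}.$$

PROOF. Use the preceding proof with the linear link, for which $K=1$ and $J+W\le3B$. Set $a_l=1/(1+8\rho_l)$. The members of $S_m$ are the functions $f_w/(1+8\rho\cdot w)$, $w\in\Delta$. Thus $\hat f=f_{\hat w}$, where $\hat w$ maximizes

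$$L_n(w)-\ln(1+8\rho\cdot w).\tag{4.1}$$

Fix $j$. Since $h^2\le2$, we may assume that $\beta k\le1/16$. Choose $l$ with $\rho_l=0$. By Lemma 1, the exponential Markov inequality and (3.1),
$$e^{-k}\le\Pr\{\xi(g_j-g_l)\ge\rho_j\}\le\exp\{(-\rho_j+1/32)/\beta\}.$$
Hence $8\rho_j\le1$.

Put $u=1/(1+8\rho\cdot\hat w)$. The logarithm lies below its tangents, so $\hat w$ also maximizes $L_n(w)-8u\rho\cdot w$. If $u\ge1/8$, then (3.3) and the convexity of $Y_s$ in $s$ give $h_{\hat w}^2\le4(Y_1+Y_8)$.

Suppose instead that $u<1/8$, and let $y=f_j/\hat\alpha$. Optimality of $\hat\alpha$ in the direction of $a_jf_j$ gives $P_ny\le1/a_j\le2$. For $w=(1-u)e_j+u\hat w$ we have
$$f_w/f_j\ge7/8+1/y,\qquad b_w\le1/8 .$$
The convex function $\ln(7/8+1/y)$ lies above its tangent at $y=2$, and this tangent is less than one for $y\ge0$. Therefore
$$\psi_w\ge\ln(11/8)-\tfrac2{11}(y-2).$$
It follows that $Y_1\ge\ln(11/8)-1/8>1/6$, and so $h_{\hat w}^2\le2\le12Y_1$.

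In both cases $h_{\hat w}^2\le12(Y_1+Y_8)$, and (3.4) completes the proof. □

The penalty in (4.1) has convex sublevel sets. Theorem 2 therefore applies to every choice of discounts, and the factor $B$ in Theorem 3 is of the best possible order.

We next apply the theorem to nets. Let $A_1,A_2,\dots$ be nonempty classes of probability densities with values in $[1,B]$, each totally bounded for $h$. Let $H_k(\epsilon)$ be the logarithm of the smallest size of an $\epsilon$-net in $A_k$.

**COROLLARY.** *For each $n$ there is one nonrandom set of the form (1.2) whose normalized maximum likelihood estimator satisfies, for every $P$ and every $k\le n$,*
$$E\,h^2(P,\hat f)\le C\inf_{f\in A_k}h^2(P,f)+CB\inf_{\epsilon>0}\Big\{\epsilon^2+\frac{H_k(\epsilon)+k}n\Big\}.$$

PROOF. For $1\le i,k\le n$, list the members of a smallest $\sqrt{i/n}$-net in $A_k$, and divide the weight $2^{-i-k}$ equally among them. Normalizing the weights only increases them. For $\epsilon\le1$, apply Theorem 3 to the net with $i=\lceil n\epsilon^2\rceil$. For $\epsilon>1$ the bound is trivial. □

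As an example, consider densities on $[0,1]^d$ between two fixed positive bounds. Let the $A_k$ run through the Hölder balls of rational order $s>0$ and integer radius. One sieve then attains the minimax order $n^{-2s/(2s+d)}$ on each ball (see Yang and Barron, 1999). This includes $s<d/2$, where the entropy integral diverges. Countably many other classes can be added without changing these orders.

No size has to be selected from the data, although the bounds on the dictionary must be fixed in advance. We make no claim of fast computation: the maximization is concave, but a net may have very many members.

## 5. A histogram with one exceptional bin

Both lower bounds start from the same observation. Given nonempty compact sets $G_1,\dots,G_m$ of parameter values, let $w^l$ minimize $\Phi$ on $G_l$. Choose $j$ so that $\Phi(w^j)$ is largest. These choices do not depend on the data.

**LEMMA 3.** *If $\hat w\in G_j$, then $L_n(w)\le L_n(\hat w)$ for every $w$ in the convex hull of $\hat w,w^1,\dots,w^m$.*

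PROOF. We have $\Phi(w^l)\le\Phi(w^j)\le\Phi(\hat w)<\infty$ for all $l$. Hence $\Phi\le\Phi(\hat w)$ on the hull, and the conclusion follows from the optimality of $\hat w$. □

Let $y^+$ and $y^-$ be distinct points at which $v$ is largest and smallest. On $X=\{1,\dots,m\}$, let $g_j$ equal $y^-$ at $j$ and $y^+$ elsewhere. Give each point the measure
$$\delta=1/\{(m-1)F(y^+)+F(y^-)\},$$
so that $f_j=F(g_j)$ is a probability density.

In this example the rule may range over all histograms $F(g)$, $g\in[0,1]^m$. It may use any nonrandom penalty on this cube with closed convex sublevel sets. The criterion (2.2) and Lemma 3 carry over unchanged, and the rules of Section 2 are a special case.

**PROPOSITION 1.** *Let $m\ge\max(m_0,B^3)$. For all sufficiently large $n$, every such rule satisfies*
$$\max_jE_j\,h^2(f_j,\hat f)\ge\frac{V\ln m}{128\,n}.$$

PROOF. The link and $m$ are fixed as $n\to\infty$, and all error terms below are uniform in $\Phi$. Put
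$$G_l=\{g:\ n\,h^2(F(g),f_l)\le V\ln m/64\}.$$
Choose minimizers $g^l$ and an index $j$ as in Lemma 3, and sample from $f_j$. Let $N_l$ be the bin counts, and put
$$p_l=\delta f_j(l),\qquad\zeta_l=\frac{N_l-np_l}{\sqrt{np_l}},\qquad s=\operatorname{sign}(y^--y^+).$$

Consider the event that $\max_l|\zeta_l|<m$, that $|\zeta_j|<\frac14\sqrt{\ln m}$, and that $s\zeta_u>\sqrt{\ln m}$ for at least $V$ indices $u\ne j$. The vector $\zeta$ converges in law to $\gamma-\sqrt p\,\langle\sqrt p,\gamma\rangle$, with $\gamma$ standard normal. The number of $u\ne j$ with $s\gamma_u>1.1\sqrt{\ln m}$ is binomial, with mean at least $m^{0.39}$ for large $m$. On the other hand, $V\le m^{1/3}$, and $\langle\sqrt p,\gamma\rangle$ is standard normal. If $m_0$ is large enough, the event therefore has probability at least $1/2$ for all large $n$.

Suppose that it occurs and that the maximizer $\hat g$ lies in $G_j$. Put $z_l=\sqrt{n/p_l}\,\{\delta\hat f(l)-p_l\}$. Then

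$$|z|^2=4nh^2(\hat f,f_j)+o(1)\le V\ln m/16+o(1).\tag{5.1}$$

The $l$th partial derivative of $L_n$ at $\hat g$ is
$$\sigma(\hat g(l))\{N_l/n-\delta\hat f(l)\}=\sqrt{\delta/n}\,\big\{\sqrt{v(g_j(l))}\,(\zeta_l-z_l)+o(1)\big\}.$$
Also $g^u-\hat g=g_u-g_j+o(1)$. By Lemma 3 the derivative in this direction is nonpositive. Thus, for $u\ne j$,
$$s\{\sqrt V(\zeta_u-z_u)-(\zeta_j-z_j)\}\le o(1).$$

By (5.1), $(|\zeta_j|+|z_j|)/\sqrt V\le\frac12\sqrt{\ln m}+o(1)$. Hence $sz_u\ge\frac12\sqrt{\ln m}-o(1)$ for at least $V$ indices. For large $n$ this contradicts (5.1). So $\hat g\notin G_j$ with probability at least $1/2$. □

The mechanism is simple. The penalty must be steep enough to suppress noise in the ordinary bins. Convexity transfers this slope to the exceptional bin, where the likelihood has $V$ times less curvature with which to resist it.

## 6. A convex model with no good convex sieve

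In our second example each density has a narrow spike. The spikes are negligible in Hellinger distance. A mixture, however, can place many of them on observations at once.

Let $B\ge200$ and $m\ge20B^3$. Let $M\ge1$ be the largest integer with $10B(2B^2)^M\le m$. Put $\lambda=M/B^2$, and assume that $n\ge200m\lambda$. By the maximality of $M$ and (2.1),

$$\ln m\le8M\ln B\le8MJ.\tag{6.1}$$

The sample space has two parts. The first consists of $m$ *small cells*, each of measure $\lambda/n$. On these, $g_l$ equals one in cell $l$ and zero elsewhere. Their total probability under any $f_l=F(g_l)$ is $(m-1+B)\lambda/n\le1/100$.

The second part consists of $2d$ *large cells* of equal measure, where $d=\lceil8\ln m\rceil$. The Varshamov–Gilbert bound provides at least $e^{d/8}\ge m$ binary words of length $d$ at mutual distance at least $d/4$. Append to each word its complement. This gives $s^1,\dots,s^m\in\{0,1\}^{2d}$, each with $d$ ones, any two differing in at least a quarter of their places. On the large cells set
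$$g_l=1-\theta s^l/\sigma(1),\qquad\theta^2=10^{-6}JM/n .$$
Since $n\ge JM$, we have $\theta\le1/4$. On the interval $[1-\theta/\sigma(1),1]\subset[0,1]$,

$$B(1-\theta)\le F\le B,\qquad\sigma(1)\le\sigma\le\tfrac43\sigma(1).\tag{6.2}$$

All the $f_l$ have the same integral. We choose the total measure $\mu_0$ of the large cells to make this integral one. Then $0.99\le B\mu_0\le4/3$.

**PROPOSITION 2.** *For this dictionary every convex rule satisfies*
$$\max_jE_j\,h^2(f_j,\hat f)\ge cJM/n .$$

PROOF. Apply Lemma 3 with $G_l=\{w:w_l\ge0.99\}$, and sample from the resulting $f_j$. Write
$$n\{L_n(w)-L_n(e_j)\}=D(w)+H(w),$$
where $D$ is the contribution of the large cells and $H$ that of the small cells.

By concavity, $\min_lD(e_l)\le D(w)\le\max_lT_l$, where $T_l$ is the derivative of $D$ at $e_j$ toward $e_l$. By (6.2), both $T_l$ and $D(e_l)$ are sums of $n$ iid terms lying in an interval of length $3\theta$. We have $E_jT_l=0$. Also, using $\ln x\ge1-1/x$ and integrating over the large cells,
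$$E_jD(e_l)\ge-n\int(f_l-f_j)^2/f_l\,d\mu\ge-2n\theta^2 .$$
Hoeffding's inequality and (6.1) now show that, with probability at least $1-2/m$,

$$\sup_w|D(w)|\le3\theta\sqrt{n\ln m}+2n\theta^2\le JM/100 .\tag{6.3}$$

Let $N_l$ be the counts in the small cells. The binomial law with parameters $(n,p)$ is within total variation distance $p$ of the Poisson law with the same mean (Barbour and Hall, 1984). Apply this to the total count. With an error in probability of at most $1/100$, we may treat the $N_l$ as independent Poisson variables, of mean $\lambda$ for $l\ne j$ and $\lambda B$ for $l=j$.

For $l\ne j$, these variables satisfy
$$\Pr(N_l\ge M)\ge e^{-\lambda}(\lambda/M)^M\ge(2B^2)^{-M},$$
$$\Pr(N_l\ge8M)\le\{e\lambda/(8M)\}^{8M}\le m^{-2}.$$
The number of $l\ne j$ with $N_l\ge M$ is thus binomial with mean at least $9B$. We use Chebyshev's inequality for this number and Markov's inequality for $N_j$. Outside an event of probability at most $0.11+1/B+3/m<1/2$, (6.3) holds together with the following:

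(i) there is a set $U$ of $\lceil J\rceil$ indices $u\ne j$ with $N_u\ge M$;

(ii) $N_l\le8M$ for all $l\ne j$, and $N_j\le10M/B$.

Assume that all these statements hold. We have
$$H(w)=\sum_{l\ne j}\big[N_l\ln F(w_l)-\lambda\{F(w_l)-1\}\big]+N_j\ln\frac{F(w_j)}B+\lambda\{B-F(w_j)\}.$$
Since $\ln F(y)\le Jy$, every $w\in G_j$ satisfies
$$H(w)\le0.08JM+M/B\le0.09JM .$$

Now let $w'$ be the average of the $w^u$ over $u\in U$, and put $\omega=1/(2|U|)$. Then $w_u'\ge\omega$ for $u\in U$. Moreover $F(\omega)\le e^{J\omega}<2$, so $\sigma(\omega)\ge J/2$ and $\ln F(\omega)\ge J\omega/2$. By convexity, $\sum_l\{F(w_l')-1\}\le B$. Hence
$$H(w')\ge JM/4-M/B-10(M/B)\ln B\ge0.19JM .$$
With (6.3), this gives $L_n(w')>\max_{G_j}L_n$. Lemma 3 now implies that $\hat w_j<0.99$.

Because $s^j$ is binary, the mean absolute coordinate of $\sum_l\hat w_ls^l-s^j$ is at least $(1-\hat w_j)/4$. On the interval in (6.2) we have $v\ge\frac34B\sigma(1)^2$. Therefore, with probability at least $1/2$,
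$$h^2(f_j,\hat f)\ge\frac3{16}B\mu_0\,\theta^2\Big(\frac{1-\hat w_j}4\Big)^2\ge c\theta^2.\qquad\square$$

PROOF OF THEOREM 2. Proposition 1 gives the bound with the factor $V$. If $B\ge200$, Proposition 2 and (6.1) give it with the factor $J/\ln B$. Use the dictionary corresponding to the larger factor. If $B<200$, then $J/\ln B\le CV$ and Proposition 1 suffices. □

One might suspect that convex rules fail only because the set of possible truths has been finite, and hence not convex. Our last theorem shows otherwise.

**THEOREM 4.** *For $200\le B\le n/4200$ there is a compact convex set $A$ of probability densities with values in $[1,B]$, depending on $n$, with the following two properties.*

(i) *Some estimator has squared Hellinger risk at most $C\ln B/n$ throughout $A$.*

(ii) *Every maximum likelihood estimator over a nonrandom, nonempty closed convex subset of $A$ has risk at least $cB/n$ somewhere in $A$. This remains true if any nonrandom lower semicontinuous convex penalty is subtracted from the log likelihood.*

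*If $n\ge32B^2$, the model can be realized on $[0,1]$ with Lebesgue densities bounded by $2$.*

PROOF. Use the linear link and $m=\lceil20B^3\rceil$. Then $M=1$ and $m\lambda\le21B$, so the construction above applies. Let $A$ be the convex hull of the dictionary. Part (ii) is Proposition 2 with $J=B-1$.

For (i), use the histogram on the large cells and the constant one on the small cells. A large cell with probability $p$ and relative frequency $\hat p$ contributes
$$E(\sqrt{\hat p}-\sqrt p)^2\le E(\hat p-p)^2/p\le1/n .$$
Under $f_w$, the small cells together contribute at most
$$(\lambda/n)\sum_l\{F(w_l)-1\}\le1/n .$$
The risk is therefore at most $(2d+1)/n\le C\ln B/n$.

Finally, represent the cells as subintervals of $[0,1]$ with lengths proportional to their measures. The Lebesgue densities are at most $B\mu(X)\le4/3+21B^2/n$. This is less than $2$ when $n\ge32B^2$. □

Taking $B=n/4200$ gives convex models with minimax risk $O(\ln n/n)$, on which the maximal risk of every such convex sieve or penalty stays bounded away from zero. Taking $B=\sqrt{n/32}$ gives uniformly bounded densities for which the same methods cannot improve on the order $n^{-1/2}$.
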